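# Lines of Sight and the Convergence of a Decomposition Method for Total Variation Inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel and sequential decomposition methods of Hilb and Langer for total variation inpainting in the continuous setting. The model contains an artificial coercivity parameter $\beta$, and the known error bound is of order $1/(\beta n)$ after $n$ iterations. We ask for which masks the convergence is uniform in $\beta$. The decisive objects turn out to be straight lines through the missing region. If these are short compared with the overlap, the error is of order $1/n$ uniformly in $\beta$. This holds for approximate local solutions, and even when a single hole spans the image. Conversely, one missing piece of a row across the overlap can force a number of iterations of order $1/\beta$. If the pixels of an $N\times N$ image are missing independently with probability $\alpha$, uniform convergence has a sharp threshold at an overlap of $\log N/\log(1/\alpha)$ pixels.

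## 1 Introduction

Large images are often processed by domain decomposition, in which problems on overlapping parts of the image are solved repeatedly. In inpainting, the overlap through which the subdomains communicate may itself lack data. It is then natural to ask how the overlap has to be matched to the mask. We consider the total variation model, cf. [4, 6],

$$
\min_u\ \tfrac12\int_{O\cap\Omega} (u-g)^2\,dx+\tfrac\beta2\int_\Omega u^2\,dx+\lambda\int_\Omega|Du|, \tag{1}
$$

where $\Omega=(0,N)^2$ consists of unit pixels, $O$ is the observed region, $g$ vanishes outside $O$, and $\lambda,\beta>0$.

Splitting (1) directly may produce a wrong limit [8]. Following [5, 7], one therefore splits the predual problem. With $b:=1_O+\beta$ and $V:=H_0^{\rm div}(\Omega)$ it reads

$$
\min_{p\in K}\ \mathcal D(p):=\tfrac12\int_\Omega \frac{(\operatorname{div}p-g)^2}{b}\,dx,\qquad K:=\{p\in V:|p|\le\lambda\text{ a.e.}\}. \tag{2}
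$$

If $\hat p$ solves (2), then $\hat u=u(\hat p)$ solves (1), where $u(p):=(g-\operatorname{div}p)/b$.

Chang, Tai, Wang and Yang [5] split $K$ by a partition of unity and proved the rate $O(1/n)$ for denoising. Hilb and Langer [6] extended this to general operators and approximate local minimization. They tested the method on inpainting with each pixel missing with probability $1/2$. Related estimates are due to Park [15, 16]. For inpainting, the constants in [6, 15, 16] grow at least like $1/\beta$. Yet $\beta$ is only there to make the problem coercive, and it pulls the missing region towards black, so one wants it small.

In this paper we prove three results.

- Geometric conditions on straight segments in the missing region give uniform convergence in $\beta$ and the uniform rate $O(1/n)$ (Theorem 4.2).
- Without such a condition the factor $1/\beta$ can be attained (Theorem 4.4).
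- For random masks of every density, we determine the overlap needed for uniform convergence, including its leading constant (Theorem 4.5).

The mechanism is that level lines of local solutions are straight in the missing region and cannot turn at the corner of an observed pixel. Two local solutions that agree on the observed pixels can therefore differ only along straight corridors. If there are none, the local solutions can be glued with a partition of unity that depends on the grey level.

Several ingredients are classical: straight level lines in inpainting [4, 13], the level set description of minimizers [1], the absence of corners under an $L^2$ fidelity term [3, 14], and the Hausdorff convergence of level lines through density estimates [3, 12]. To our knowledge, the resulting conditions on the decomposition, the uniform rate and the threshold are new.

Section 2 fixes the setting and Section 3 recalls the algorithms. Section 4 contains the main results and their proofs. Section 5 compares them with earlier work, and Section 6 lists what remains open.

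## 2 Fundamentals

Throughout, $\lambda>0$ is fixed, $\beta\in(0,1]$ and $|g|\le 1_O$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$, and put $\|v\|_b^2:=\int_\Omega bv^2$ and $e(p):=\mathcal D(p)-\mathcal D(\hat p)$. Then $\mathcal D(p)=\frac12\|u(p)\|_b^2$ and

$$
\mathcal D(p)-\mathcal D(p+d)=\langle u(p),\operatorname{div}d\rangle-\tfrac12\|\operatorname{div}d\|_{1/b}^2. \tag{3}
$$

To dispose of $\partial\Omega$, we reflect the image at its sides and obtain the torus $\mathbb T:=\mathbb R^2/(2N\mathbb Z)^2$. Functions are extended evenly. Fields in $V$ are extended with odd normal component, so that the extension commutes with $\operatorname{div}$. The integral of an even function over $\mathbb T$ is four times its integral over $\Omega$.

Let $A\subset\mathbb T$ be the interior of the union of the closed missing pixels, and let $O:=\mathbb T\setminus\overline A$. An open set that meets $O$ in a null set is contained in $A$.

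### 2.1 Decomposition Setting

Let $\theta_1,\dots,\theta_M\ge0$ be Lipschitz functions on $\overline\Omega$ with sum $1$, and put $\Omega_i:=\{\theta_i>0\}\subset\mathbb T$. A *segment* in $\mathbb T$ is the image of a closed segment of the plane, possibly a point. Segments converge if the endpoints of suitable lifts do.

**Definition 2.1.** A *sight line* is a limit of segments contained in $A$. We consider two conditions.

- **(V1)** Sight lines have bounded length, and for each $x\in\overline A$ all sight lines through $x$ lie in one and the same $\Omega_i$.
- **(V2)** Segments contained in $\overline A$ have bounded length, and each of them lies in some $\Omega_i$.

Both hold if all segments in $\overline A$ have length at most $L$ and every closed disc of radius $L$ lies in some $\Omega_i$. Neither restricts the size of the connected components of $A$.

For open $\omega\subset\mathbb T$ we set

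$$\omega^\circ:=\{x\in\omega:\text{ all sight lines through $x$ lie in }\omega\}.$$

Thus $\omega\cap O\subset\omega^\circ$ and $(\omega\cap\tilde\omega)^\circ=\omega^\circ\cap\tilde\omega^\circ$.

**Lemma 2.2.** *Assume (V1). There is $c\in(0,1)$ such that, with $\omega_i:=\{\theta_i>c\}$, the sets $\omega_i^\circ$ form an open cover of $\mathbb T$. If (V2) holds, we may also require that each segment in $\overline A$ lies in some $\omega_i$.*

*Proof.* The sight lines form a compact family. Hence $\omega^\circ$ is open, and the union of the sight lines through a point is compact. As $c\downarrow0$, the sets $\omega_i^\circ$ increase and eventually cover any given point. Compactness of $\mathbb T$ gives the first claim. The second follows in the same way from compactness of the family of segments in $\overline A$. ∎

Under (V1) we fix such a $c$, and a smooth partition of unity $\chi^0$ on $\mathbb T$ with $\operatorname{supp}\chi_i^0\subset\omega_i^\circ$.

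### 2.2 Local Problems

For measurable $a:\Omega\to[0,1]$, $p\in K$ and $w\in L^2(\Omega)$, put

$$
\mathcal C(a,p):=\{d\in V:|d+ap|\le\lambda a\},\qquad
\delta(a,p,w):=\max_{d\in\mathcal C(a,p)}\Big\{\langle w,\operatorname{div}d\rangle-\tfrac12\|\operatorname{div}d\|_{1/b}^2\Big\}.
$$

The set $\mathcal C(a,p)$ is closed, convex and bounded in $L^2$, and it contains $0$. Hence the maximum is attained. Let $\overline G\ge0$ be the lower semicontinuous envelope in $L^2(\Omega)$ of

$$G(v):=\int_\Omega a\,(\lambda|\nabla v|+p\cdot\nabla v)\,dx,\qquad v\in H^1(\Omega).$$

**Lemma 2.3.** *Let $\hat d$ be a maximizer and $u:=w-b^{-1}\operatorname{div}\hat d$. Then $\overline G(u)=\langle u,\operatorname{div}\hat d\rangle$, and $u$ is the unique minimizer in*

$$\delta(a,p,w)=\min_{v\in L^2(\Omega)}\big\{\overline G(v)+\tfrac12\|v-w\|_b^2\big\}. \tag{4}$$

*Moreover $\|u\|_\infty\le\|w\|_\infty$.*

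*Proof.* For $d\in\mathcal C(a,p)$, integration by parts gives $\langle\cdot,\operatorname{div}d\rangle\le G$. Conversely, let $\xi\in L^2$ satisfy $\langle\cdot,\xi\rangle\le G$. By the Hahn–Banach theorem, $\nabla v\mapsto\langle v,\xi\rangle$ extends to a functional $F\mapsto-\int d\cdot F$ on $L^2(\Omega)^2$ that is dominated by $\int a(\lambda|F|+p\cdot F)$. Then $d\in\mathcal C(a,p)$ and $\operatorname{div}d=\xi$. Since $G$ is sublinear, it follows that

$$\overline G(v)=\sup_{d\in\mathcal C(a,p)}\langle v,\operatorname{div}d\rangle .$$

The optimality condition for $\hat d$ now reads $\overline G(u)=\langle u,\operatorname{div}\hat d\rangle$. For every $v$,

$$\overline G(v)+\tfrac12\|v-w\|_b^2\ge\langle v,\operatorname{div}\hat d\rangle+\tfrac12\|v-w\|_b^2=\delta(a,p,w)+\tfrac12\|v-u\|_b^2,$$

with equality at $v=u$. Finally, truncation at $\pm\|w\|_\infty$ increases neither term in (4). ∎

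Let $\omega\subset\mathbb T$ be open and symmetric under the reflections. For $a=1_\omega$ and $w=u(p)$ we call $u$ the *local solution of $p$ on $\omega$*, and we write $\delta_\omega(p)$ for the value (4). The field $q:=p+\hat d$ belongs to $K$ and satisfies $u(q)=u$ and $\mathcal D(q)=\mathcal D(p)-\delta_\omega(p)$. In particular $\delta_\omega(p)\le e(p)$.

## 3 Algorithm

We state the two methods of [6] in terms of corrections. Let $p^0\in K$ and $\rho\in(0,1]$. In step $n$, for $i=1,\dots,M$, one chooses $d_i^n\in\mathcal C(\theta_i,p^n)$ with

$$
\mathcal D(p_{i-1}^n)-\mathcal D(p_{i-1}^n+d_i^n)\ge\rho\,\delta_i^n,\qquad \delta_i^n:=\delta\big(\theta_i,p^n,u(p_{i-1}^n)\big). \tag{5}
$$

**Algorithm 1 (parallel).** Let $\sigma\in(0,1/M]$. Set $p_{i-1}^n:=p^n$ for all $i$, and $p^{n+1}:=p^n+\sigma\sum_i d_i^n$.

**Algorithm 2 (sequential).** Let $\sigma\in(0,1]$. Set $p_0^n:=p^n$, $p_i^n:=p_{i-1}^n+\sigma d_i^n$, and $p^{n+1}:=p_M^n$.

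Condition (5) is the approximate minimization of [6, Definition 3.1]. Exact local minimizers satisfy it for every $\rho$.

The local unknown $v_i=\theta_ip^n+d_i^n$ ranges over $\{v\in V:|v|\le\lambda\theta_i\}$. This is the closure of $\theta_iK$, as one sees by approximating $v$ with $\theta_iv/\max\{\theta_i,\varepsilon\}$. All fields $p^n+\sum_is_id_i^n$ with $s_i\in[0,1]$ belong to $K$.

## 4 Convergence Analysis

Constants $C$ may depend on $N$, the mask, $\lambda$, the $\theta_i$, $\rho$ and $\sigma$. They never depend on $\beta$, $g$, $p^0$ or $n$.

### 4.1 Monotonicity

**Lemma 4.1.** *Assume (V1) and put $\Delta(p):=\sum_i\delta_{\omega_i}(p)$. Both algorithms satisfy*

$$\mathcal D(p^n)-\mathcal D(p^{n+1})\ge\frac{c\rho\sigma}{10M^2}\,\Delta(p^n).$$

*Proof.* As in [6, Lemma 4.1], convexity and (5) give $\mathcal D(p^n)-\mathcal D(p^{n+1})\ge\rho\sigma\sum_i\delta_i^n$.

By (3), the decrease achieved by $d_i^n/2$ is half that achieved by $d_i^n$, plus $\frac18\|\operatorname{div}d_i^n\|_{1/b}^2$. Hence $\|\operatorname{div}d_i^n\|_{1/b}^2\le8\delta_i^n$. With (4) we obtain

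$$\delta(\theta_i,p^n,u(p^n))\le2\delta_i^n+\|u(p^n)-u(p_{i-1}^n)\|_b^2\le2\delta_i^n+8M\sum_j\delta_j^n .$$

Since $c\,\mathcal C(1_{\omega_i},p^n)\subset\mathcal C(\theta_i,p^n)$, concavity shows that the left-hand side is at least $c\,\delta_{\omega_i}(p^n)$. Summation over $i$ finishes the proof. ∎

### 4.2 Main Results

Fix the mask, the decomposition and one of the algorithms. We define the worst-case error

$$\mathcal E_n:=\sup e(p^n).$$

The supremum is over all $\beta\in(0,1]$, all $|g|\le1_O$, all $p^0\in K$ with $\mathcal D(p^0)\le|\Omega|$, and all corrections satisfying (5). The usual choice $p^0=0$ is included.

**Theorem 4.2.** *If (V1) holds, then $\mathcal E_n\to0$. If (V1) and (V2) hold, then $\mathcal E_n\le C/n$ for all $n\ge1$.*

The primal estimate in [6, Proposition 4.3] controls the missing region only with weight $\beta$. One further round of local solves removes this weight.

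**Proposition 4.3.** *Assume (V1). Let $p\in K$ satisfy $\mathcal D(p)\le|\Omega|$, and let $u_i$ be its local solution on $\omega_i$. For every $\varepsilon>0$,*

$$\Big\|\sum_i\chi_i^0u_i-\hat u\Big\|_{L^1(\Omega)}\le\varepsilon+C_\varepsilon\sqrt{e(p)},$$

*where $C_\varepsilon$ does not depend on $\beta$, $g$ or $p$.*

A single sight line can destroy uniformity.

**Theorem 4.4.** *Suppose that the $\ell$ pixels of $(j,j+\ell)\times(k,k+1)$ are missing and lie between two observed pixels of $\Omega$ in the same row. Assume further that*

1. *each $\theta_i$ vanishes on $\{s_i\}\times[k,k+1]$ for some $s_i\in[j,j+\ell]$;*
2. *each column has at least $2\lambda$ observed pixels above this row and at least $2\lambda$ below it.*

*Then there are admissible $g$ and $p^0$, independent of $\beta$, such that every run of either algorithm with exact local minimizers satisfies*

$$e(p^n)\ge\frac{\lambda}{4(3\ell+6+2\lambda)}-(Mn+1)N^2\beta .$$

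*In particular $\inf_n\mathcal E_n>0$.*

For random masks we use a tensor product decomposition, as in [6, Section 8]. Fix $J\ge2$, let $c_\nu:=\lfloor\nu N/J\rfloor$ for $1\le\nu<J$, and let the overlap $r=r(N)$ be an integer in $[1,N/(2J)]$. Let $\vartheta_1,\dots,\vartheta_J$ be the trapezoidal partition of unity on $[0,N]$ in which $\vartheta_\nu$ falls and $\vartheta_{\nu+1}$ rises on $[c_\nu,c_\nu+r]$. The $\theta_i$ are the products $\vartheta_\nu(x_1)\vartheta_{\nu'}(x_2)$.

**Theorem 4.5.** *Let the pixels be missing independently with probability $\alpha\in(0,1)$. Fix $\alpha,\lambda,J$ and $\varepsilon>0$. With probability tending to one as $N\to\infty$, the following hold.*

1. *If $r\le(1-\varepsilon)\dfrac{\log N}{\log(1/\alpha)}$, then $\inf_n\mathcal E_n>0$.*
2. *If $r\ge(1+\varepsilon)\dfrac{\log N}{\log(1/\alpha)}$, then $\mathcal E_n\to0$.*
3. *If $r\ge(1+\varepsilon)\dfrac{\log N}{\log(1/(2\alpha-\alpha^2))}$, then $\mathcal E_n\le C/n$.*

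For $\alpha=1/2$ the threshold is $\log_2N$ pixels. The proofs are given in Sections 4.4 to 4.6.

### 4.3 Collection of Useful Results

In this subsection we assume (V1). We write $P(E;W)$ for the perimeter of $E$ in $W$.

For $q\in K$, open $\omega\subset\mathbb T$ and $v\in L^2(\omega)\cap BV_{\rm loc}(\omega)$, define $\mu_v^q$ by

$$\int\varphi\,d\mu_v^q:=\lambda\int\varphi\,d|Dv|-\int v\operatorname{div}(\varphi q)\,dx,\qquad\varphi\in C_c^1(\omega),$$

cf. [2]. For smooth $v$ this is $(\lambda|\nabla v|+q\cdot\nabla v)\,dx$. By mollification, $\mu_v^q$ is always a nonnegative measure. We write $\mu_E^q$ when $v=1_E$. The coarea formula gives $\mu_v^q=\int_{\mathbb R}\mu^q_{\{v>t\}}\,dt$. If $E\triangle F\Subset W\Subset\omega$, then

$$\mu_E^q(W)-\mu_F^q(W)=\lambda P(E;W)-\lambda P(F;W)-\int(1_E-1_F)\operatorname{div}q\,dx. \tag{6}$$

**Lemma 4.6.** *Let $u=u(q)$ be the local solution of $p$ on $\omega$. Then $u\in BV_{\rm loc}(\omega)$, $\mu_u^q=0$, and*

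$$\mu_u^p(\omega)+\tfrac12\int_{\mathbb T}b\,(u-u(p))^2\,dx\le4\delta_\omega(p).$$

*Proof.* Take $v_k\in H^1(\Omega)$ with $v_k\to u$ in $L^2$ and $G(v_k)\to\overline G(u)$. By Lemma 2.3,

$$\mu^p_{v_k}(\omega)=4G(v_k)\to4\overline G(u),\qquad \mu^q_{v_k}(\omega)=4G(v_k)-4\langle v_k,\operatorname{div}\hat d\rangle\to0 .$$

Test with $0\le\varphi\le1$, and use the lower semicontinuity of $\int\varphi\,d|Dv|$ together with (4). ∎

**Definition 4.7.** Fix $\kappa\ge0$. For $\beta\in[0,1]$ and $\gamma\ge0$, let $\mathcal M(\omega;\beta,\gamma)$ be the class of sets $E$ of locally finite perimeter in $\omega$ such that

$$\lambda P(E;W)\le\lambda P(F;W)+\kappa\int_{E\triangle F}(1_O+\beta)\,dx+\gamma$$

whenever $W$ is open and $E\triangle F\Subset W\Subset\omega$. We call $E$ *regular* in $\omega$ if each point of $\omega$ has a neighbourhood $W$ with $E\in\mathcal M(W;0,0)$.

We use three standard facts on almost minimizers of the perimeter in the plane [12, Chapter 21].

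- **(F1)** Every $E\in\mathcal M(\omega;\beta,0)$ has an open representative which, near each point of $\partial E\cap\omega$, is the subgraph of a $C^1$ function in rotated coordinates. For $\kappa=0$ this function is affine. We always use this representative.
- **(F2)** There are $c_0,s_0>0$, depending only on $\kappa/\lambda$, such that both such a set and its complement have area at least $c_0s^2$ in every disc $B_s(x)\subset\omega$ with $x\in\partial E$ and $s\le s_0$.
- **(F3)** If $E_k\in\mathcal M(\omega;\beta_k,\gamma_k)$ and $(\beta_k,\gamma_k)\to(\beta,\gamma)$, then a subsequence converges in $L^1(\omega)$ to some $E\in\mathcal M(\omega;\beta,\gamma)$.

The weight and the additive error do not affect the usual proof of (F3). Removing discs bounds the perimeters locally. Given $F$ and $W$, the coarea formula provides a smooth $W'$ with $E\triangle F\Subset W'\Subset W$ and $\int_{\partial W'}|1_{E_k}-1_E|\to0$ along a subsequence. One then compares $E_k$ with $(F\cap W')\cup(E_k\setminus W')$ and passes to the limit.

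**Lemma 4.8.** *Let $S\subset A\cap\omega$ be open, and let $S$ coincide with an open half-plane near each point of $\partial S\cap\omega$. Then $S\cap\omega^\circ=\emptyset$.*

*Proof.* Suppose that $x\in S\cap\omega^\circ$, and lift to the plane. Since sight lines are bounded, each ray from $x$ leaves $S$ at a first point $y$. The segment $[x,y]$ is a sight line, so $y\in\partial S\cap\omega$.

The ray arrives at $y$ from inside a half-plane, so it crosses the bounding line transversally. Rays in nearby directions first leave $S$ through the same line. As the circle of directions is connected, all rays from $x$ meet one line that does not contain $x$. This is impossible. ∎

The next lemma uses that the mask is polygonal.

**Lemma 4.9.** *Let $E$ be regular in $\omega$.*

1. *Every arc of $\partial E\cap\omega$ that lies in $\overline A$ is straight.*
2. *Let $F\supset E$ be regular in $\omega$ with $|(F\setminus E)\cap O\cap\omega|=0$. Then $E=F$ near each point of $\partial E\cap\partial F\cap\omega$, and $E=F$ a.e. in $\omega^\circ$.*

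*Proof.* 1. Write $\partial E$ locally as the graph of $f$. The variations $f+s\varphi$ give

$$\lambda\Big|\int\frac{f'\varphi'}{\sqrt{1+f'^2}}\Big|\le\kappa\int|\varphi|,$$

and the left-hand side vanishes if the graph over $\operatorname{supp}\varphi$ lies in $A$. Hence $f'$ is locally Lipschitz, and $f''=0$ where the graph is in $A$. The set $\partial A$ lies in finitely many lines, and $f''=0$ almost everywhere on the set where the graph meets a given line. This proves the claim.

2. The open set $S:=\omega\cap F\setminus\overline E$ is contained in $A$. At a common boundary point, the nested sets are subgraphs of $C^1$ functions $f_1\le f_2$ with $f_1(0)=f_2(0)$.

Suppose that $\{f_1<f_2\}$ has a component $I$. Over $I$ both graphs lie in $\overline S\subset\overline A$, so $f_2-f_1$ is affine on $I$. At the endpoint of $I$ nearest to $0$, this nonnegative $C^1$ function vanishes together with its derivative. It therefore vanishes on $I$, a contradiction. Thus $E=F$ near every common boundary point.

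Consequently each point of $\partial S\cap\omega$ lies on exactly one of the two boundaries. Near that point this boundary lies in $\overline S$, so it is straight. Lemma 4.8 now applies. ∎

Approximate minimizers need not obey a maximum principle. The following interior bound replaces it.

**Lemma 4.10.** *Let $\omega$ be open and symmetric, and let $Q\subset\omega^\circ$ be compact. There is $t_*$ such that $|u|\le t_*$ a.e. on $Q$ for all $\beta$ and $g$, whenever $u$ is the local solution on $\omega$ of some $p\in K$ with $\mathcal D(p)\le|\Omega|$.*

*Proof.* Suppose not. After a change of sign, there are data $\beta_k,g_k$, local solutions $u_k=u(q_k)$ and levels $1\le t_k\to\infty$ such that $E_k:=\{u_k>t_k\}$ satisfies $|E_k\cap Q|>0$. By Lemma 4.6 and the coarea formula we may assume that $\mu_{E_k}^{q_k}=0$. Also $\|u_k\|_{b_k}^2\le2|\Omega|$.

*A nontrivial limit.* On $E_k$ we have $\operatorname{div}q_k=g_k-b_ku_k\le0$. Hence

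$$\int\varphi\,d|D1_{E_k}|\le\int_{E_k}|\nabla\varphi|\,dx\qquad\text{for }0\le\varphi\in C_c^1(\omega). \tag{7}$$

So a subsequence converges in $L^1(\omega)$ to a set $E\subset\omega$.

Let $x_k\in Q$ be a density point of $E_k$ and put $v(s):=|E_k\cap B_s(x_k)|$. By (7), $P(E_k;B_s(x_k))\le v'(s)$ for almost all small $s$. The isoperimetric inequality gives $2\sqrt{\pi v}\le2v'$, so $v(s)\ge\pi s^2/4$. Fixing a small $s$ for which all these discs lie in $\omega^\circ$, we obtain $|E\cap\omega^\circ|>0$.

Since $t_k^2\int_{E_k}b_k$ is bounded, we have $|E\cap O|=0$ and $\beta_k\to0$. The $q_k$ are bounded in $V$, and $\int_A(\operatorname{div}q_k)^2\le C\beta_k$. A weak limit $q\in K$ therefore satisfies $\operatorname{div}q=0$ on $A$. By lower semicontinuity $\mu_E^q=0$, and (6) yields

$$\lambda P(E;W)\le\lambda P(F;W)+\int_{E\triangle F}|\operatorname{div}q|\,dx\qquad\text{for }E\triangle F\Subset W\Subset\omega. \tag{8}$$

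*The limit is bounded by straight lines.* Let $W\Subset\omega$ be a small disc whose centre is not a vertex of the pixel grid. Then $A\cap W$ is empty, a half-disc, or all of $W$. Replacing a competitor $F$ by $F\cap A$ does not increase its perimeter in $W$, and it removes the last term of (8). So $E$ minimizes the perimeter in $W$, and its boundary is locally straight there.

In a small punctured disc around a vertex $y\in\omega$, the boundary of $E$ thus consists of disjoint chords and radii. As the perimeter is finite, only finitely many of them meet the disc of half the size. Hence $E$ is a cone near $y$.

If this cone did not minimize the perimeter, scaled competitors would save length $\eta s$ in $B_s(y)$, for some $\eta>0$ and all small $s$. This contradicts (8), because

$$\int_{B_s(y)}|\operatorname{div}q|\,dx\le\sqrt\pi\,s\,\|\operatorname{div}q\|_{L^2(B_s(y))}=o(s).$$

By (F1), $E$ is therefore a half-plane near each of its boundary points in $\omega$. Lemma 4.8 now contradicts $|E\cap\omega^\circ|>0$. ∎

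A *configuration* is a tuple $(\beta,\gamma,E_1,\dots,E_M)$ with $\beta\in[0,1]$, $\gamma\ge0$ and

$$E_i\in\mathcal M(\omega_i;\beta,0),\qquad E_i\cap E_j,\ E_i\cup E_j\in\mathcal M(\omega_i\cap\omega_j;\beta,\gamma)\quad\text{for all }i,j.$$

Let $\chi$ be a smooth partition of unity on $\mathbb T$ with $\operatorname{supp}\chi_i\subset\omega_i$. We define the mismatch of the configuration and the cost of gluing it with $\chi$ by

$$m:=\sum_{i,j}\int_{(E_i\triangle E_j)\cap\omega_i\cap\omega_j}(1_O+\beta)\,dx,\qquad\Gamma(\chi):=\int_{\mathbb T}\Big|\sum_i1_{E_i}\nabla\chi_i\Big|\,dx .$$

Since $\sum_i\nabla\chi_i=0$, we have pointwise

$$\Big|\sum_i1_{E_i}\nabla\chi_i\Big|\le C_\chi\sum_{i,j}1_{(E_i\triangle E_j)\cap\operatorname{supp}\chi_i\cap\operatorname{supp}\chi_j}. \tag{9}$$

This gives $\Gamma(\chi)\le C_\chi m/\beta$. The key step is to remove the factor $1/\beta$.

**Proposition 4.11.** *Fix $\kappa$.*

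1. *For every $\varepsilon>0$ there is $C_\varepsilon$ such that all configurations satisfy*
$$\sum_{i,j}|(E_i\triangle E_j)\cap\omega_i^\circ\cap\omega_j^\circ|\le\varepsilon+C_\varepsilon(m+\gamma).$$
2. *If (V2) holds, there are a finite family $\mathcal X$ of partitions of unity and a constant $C$ such that all configurations satisfy*
$$\min_{\chi\in\mathcal X}\Gamma(\chi)\le C(m+\gamma).$$

*Proof.* The left-hand sides are bounded, so we may assume $\gamma\le1$. By (F3) these configurations form a compact metric space, on which $m$ is continuous. Call a configuration *null* if $\beta=\gamma=m=0$. For a null configuration, Lemma 4.9 applied to $E_i\cap E_j\subset E_i\cup E_j$ gives

$$E_i=E_j\quad\text{a.e. in }\omega_i^\circ\cap\omega_j^\circ. \tag{10}$$

1. If the claim fails, there is a sequence with $m+\gamma\to0$ whose left-hand sides are at least $\varepsilon$. Since $m\ge\beta\varepsilon$, also $\beta\to0$. Any limit point is null and violates (10).

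2. Fix a null configuration. By (10), the rule $E:=E_i$ on $\omega_i^\circ$ defines a regular set $E\subset\mathbb T$. Let $U_i\supset\omega_i^\circ$ be the largest open subset of $\omega_i$ on which $E=E_i$ a.e. Put $Z:=\partial E\cap\overline A$.

*Each component $Y$ of $Z$ lies in some $U_i$.* By Lemma 4.9 and (V2), $Y$ is a segment, and so $Y\subset\omega_i$ for some $i$. Let $\Sigma$ be the component of $\partial E\cap\omega_i$ containing $Y$. It is relatively open in the curve $\partial E$, so it is larger than $Y$. It therefore meets $O\cap\omega_i\subset U_i$.

The sets $E\cap E_i$ and $E\cup E_i$ are regular in $\omega_i$, because $E$ is locally one of the $E_j$. They agree on $O\cap\omega_i$. A limit point of $\Sigma\cap U_i$ in $\Sigma$ lies on both their boundaries, so it belongs to $U_i$ by Lemma 4.9. Thus $\Sigma\cap U_i$ is nonempty, open and closed in $\Sigma$. This gives $Y\subset U_i$.

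*Choice of $\chi$.* Each component of the compact set $Z$ has arbitrarily small neighbourhoods that are open and closed in $Z$. Hence $Z$ is a disjoint union of compact sets $Z_i\subset U_i$. Let $\chi$ be a smooth partition of unity subordinate to the open cover by the sets $U_i\setminus\bigcup_{j\ne i}Z_j$. Then all $\nabla\chi_i$ vanish near $Z$. Consequently

$$Q_i:=\overline A\cap\operatorname{supp}\nabla\chi_i$$

is a compact subset of $U_i\setminus\partial E$.

*Nearby configurations.* Choose $s\le s_0$ such that $B_{2s}(x)\subset U_i\setminus\partial E$ for all $i$ and all $x\in Q_i$. Consider any configuration whose sets satisfy $|(E_i'\triangle E_i)\cap\omega_i|<c_0s^2$. By (F2), $\partial E_i'$ misses $B_s(x)$ for $x\in Q_i$, and then $E_i'=E$ on this disc. It follows that

$$\sum_i1_{E_i'}\nabla\chi_i=1_E\sum_i\nabla\chi_i=0\quad\text{on }A.$$

On $O$ the weight in $m$ is at least one. So (9) gives $\Gamma(\chi)\le C_\chi m$ on a whole neighbourhood of the null configuration.

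*Conclusion.* Finitely many such neighbourhoods cover the compact set of null configurations. Let $\mathcal X$ consist of their partitions of unity and $\chi^0$. Outside these neighbourhoods, $\beta+\gamma+m\ge2\eta$ for some $\eta>0$. If $\beta\ge\eta$, then $\Gamma(\chi^0)\le Cm/\eta$. Otherwise $\Gamma(\chi^0)\le C\le C(m+\gamma)/\eta$. ∎

### 4.4 Proof of Theorem 4.2 and Proposition 4.3

Let $p\in K$ satisfy $\mathcal D(p)\le|\Omega|$. Write $w:=u(p)$ and $\Delta:=\Delta(p)$, and note that $\Delta\le M|\Omega|$. Let $u_i=u(q_i)$ be the local solution of $p$ on $\omega_i$, and put $E_i^t:=\{u_i>t\}$. Lemma 4.10 provides a constant $t_*$ with $|u_i|\le t_*$ on $\operatorname{supp}\chi_i^0$. We fix $\kappa:=t_*+1$.

*Step 1: the level sets form configurations.* For a set $E$ of locally finite perimeter, consider the nonnegative measure

$$\nu_E:=\mu_E^p+b\,|w-t|\,1_{E\triangle\{w>t\}}\,dx=\mu_E^p+\big(b(t-w)1_E+b(w-t)_+\big)\,dx .$$

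By (6) and $\operatorname{div}p=g-bw$,

$$\nu_E(W)-\nu_F(W)=\lambda P(E;W)-\lambda P(F;W)+\int(1_E-1_F)(bt-g)\,dx .$$

For $|t|\le t_*$ we have $|bt-g|\le\kappa b$. Since $\nu_F\ge0$, it follows that

$$E\in\mathcal M(\omega;\beta,\nu_E(\omega))\quad\text{whenever }\nu_E(\omega)<\infty. \tag{11}$$

First apply this with $(q_i,u_i)$ in place of $(p,w)$. By Lemma 4.6 the corresponding measure of $E_i^t$ vanishes for almost every $t$. Hence $E_i^t\in\mathcal M(\omega_i;\beta,0)$ for almost every $|t|\le t_*$.

Next return to $(p,w)$ and put $\gamma_t:=\sum_i\nu_{E_i^t}(\omega_i)$. Submodularity of the perimeter gives $\nu_{E\cap F}+\nu_{E\cup F}\le\nu_E+\nu_F$. By (11), the tuple $(\beta,\gamma_t,E_1^t,\dots,E_M^t)$ is a configuration for almost every $|t|\le t_*$. Denote its mismatch by $m_t$. Lemma 4.6 and the coarea formula give

$$\int_{\mathbb R}\gamma_t\,dt\le4\Delta,\qquad\int_{-t_*}^{t_*} m_t\,dt\le\sum_{i,j}\int_{\mathbb T}b\,|u_i-u_j|\,dx\le C\sqrt\Delta . \tag{12}$$

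*Step 2: gluing level by level.* If (V2) holds and $|t|\le t_*$, let $\chi^t$ be the first element of $\mathcal X$ that minimizes $\Gamma$ at level $t$. In all other cases let $\chi^t:=\chi^0$. This choice is measurable in $t$. Its cost $\Gamma_t$ vanishes for $|t|>t_*$. Define

$$v:=\int_{\mathbb R}\Big(\sum_i\chi_i^t\,1_{E_i^t}-1_{\{t<0\}}\Big)\,dt .$$

Then $\min_iu_i\le v\le\max_iu_i$, and Lemma 4.6 yields $\frac12\int_{\mathbb T}b(v-w)^2\le4\Delta$.

Let $z:=\hat p-p$, so that $|z|\le2\lambda$. For almost every $t$,

$$\int_{\mathbb T}\sum_i\chi_i^t1_{E_i^t}\operatorname{div}z\,dx=\sum_i\Big(\int\chi_i^t\,d\mu^p_{E_i^t}-\int\chi_i^t\,d\mu^{\hat p}_{E_i^t}-\int_{E_i^t}\nabla\chi_i^t\cdot z\,dx\Big)\le\gamma_t+2\lambda\Gamma_t .$$

We integrate in $t$ and use $\int_{\mathbb T}\operatorname{div}z=0$. Together with (3) and Young's inequality, this gives

$$4e(p)\le\tfrac12\int_{\mathbb T}b(w-v)^2\,dx+\int_{\mathbb T}v\operatorname{div}z\,dx\le8\Delta+2\lambda\int_{-t_*}^{t_*}\Gamma_t\,dt .$$

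By (9), Proposition 4.11 and (12), we conclude that

$$e(p)\le\varepsilon+C_\varepsilon\sqrt{\Delta(p)}\qquad\text{for every }\varepsilon>0. \tag{13}$$

Under (V2) the value $\varepsilon=0$ is allowed as well.

*Step 3: the rate.* By monotonicity, (13) applies to all iterates. Put $a_n:=(e(p^n)-\varepsilon)_+$. If $a_{n+1}>0$, then (13) and Lemma 4.1 give $a_n^2\le C_\varepsilon'(a_n-a_{n+1})$. Hence $1/a_{n+1}-1/a_n\ge1/C_\varepsilon'$, and so

$$\mathcal E_n\le\varepsilon+C_\varepsilon'/n .$$

This proves Theorem 4.2.

*Step 4: the primal error.* Add the set $\omega_0:=\mathbb T=\omega_0^\circ$ to the family. The local solution of $p$ on $\omega_0$ is $\hat u$, and the enlarged sum $\Delta$ is at most $(M+1)e(p)$. Lemma 4.10 with $Q=\mathbb T$, Step 1 and Proposition 4.11(1) apply unchanged to the enlarged family. Since

$$\Big\|\sum_{i\ge1}\chi_i^0u_i-\hat u\Big\|_{L^1(\Omega)}\le\sum_{i\ge1}\int_{-t_*}^{t_*}|(E_i^t\triangle E_0^t)\cap\omega_i^\circ|\,dt,$$

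Proposition 4.3 follows from (12). ∎

### 4.5 Proof of Theorem 4.4

We work in $\Omega$. Let $R_s:=(0,s)\times(k,k+1)$, and let $H^+$ and $H^-$ be the parts of $\Omega$ above and below the row $R_N$. Put $h:=1$ on $H^+\cup R_j$ and $h:=-1$ elsewhere. This is a horizontal edge with a step that is hidden by the missing pixels.

Define $\varphi:=1$ on $R_N$, and

$$\varphi(x):=\frac{\int_0^{x_2}1_O(x_1,s)\,ds}{\int_0^k1_O(x_1,s)\,ds}\ \text{ on }H^-,\qquad \varphi(x):=\frac{\int_{x_2}^N1_O(x_1,s)\,ds}{\int_{k+1}^N1_O(x_1,s)\,ds}\ \text{ on }H^+ .$$

We choose

$$p^0:=(0,-\lambda\varphi),\qquad g:=\tfrac12h1_O+\operatorname{div}p^0 .$$

Then $p^0\in K$. The second assumption gives $|\operatorname{div}p^0|\le\frac121_O$, so $|g|\le1_O$. With $\tau:=\frac1{2(1+\beta)}\in[\frac14,\frac12]$ we have $u(p^0)=\tau h1_O$ and $\mathcal D(p^0)\le|\Omega|$.

*Step 1: $p^0$ is not optimal.* Let $I:=(j-1,j+\ell+1)$. Let $\zeta$ be the continuous function that equals $1$ on $[j,j+\ell]$, vanishes outside $I$ and is affine in between. For $\varepsilon\in(0,1]$ put

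$$z:=-\varepsilon^21_I(x_1)\,p^0+\big(\lambda\varepsilon\zeta(x_1)1_{R_N},\,0\big).$$

Then $p^0+z\in K$, since $(1-\varepsilon^2)^2+\varepsilon^2\le1$, and $\operatorname{div}z=0$ on $A$. In each column we have $\int h\operatorname{div}p^0=2\lambda$ and $\int(\operatorname{div}p^0)^2\le\lambda$. By (3),

$$\mathcal D(p^0)-\mathcal D(p^0+z)\ge\tau\big(2\lambda\varepsilon-2\lambda(\ell+2)\varepsilon^2-2\lambda^2\varepsilon^2-\lambda(\ell+2)\varepsilon^4\big).$$

The choice $\varepsilon=(3\ell+6+2\lambda)^{-1}$ yields

$$e(p^0)\ge\frac{\lambda}{4(3\ell+6+2\lambda)}. \tag{14}$$

*Step 2: the flux across the row stays almost saturated.* The bound in Lemma 2.3 is preserved by convex combinations. Hence every field $q=p_{i-1}^n$ or $q=p_{i-1}^n+d_i^n$ satisfies $|u(q)|\le\tau$. In particular $|\operatorname{div}q|\le\beta\tau$ on $A$.

Fields in $K$ have normal traces bounded by $\lambda$, for which the Gauss–Green formula holds [2]. Since $u(p^0)=\tau$ on $H^+\cap O$,

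$$\int_0^N|\lambda+q_2(x_1,k+1)|\,dx_1=\int_{H^+}\operatorname{div}(p^0-q)=\int_{H^+}b\,(u(q)-u(p^0))\le\beta\tau|H^+| .$$

In the same way, $\int_0^N|\lambda+q_2(x_1,k)|\,dx_1\le\beta\tau|H^-|$.

*Step 3: little flux moves along the row.* Each correction $d=d_i^n$ is the difference of two fields as in Step 2. Its total flux through the horizontal sides of $R_{s_i}$ is therefore at most $2\beta\tau(N^2-N)$ in modulus. Its flux through the vertical sides vanishes, because $d\in V$ and $|d|\le2\lambda\theta_i$. Since $R_{s_i}\setminus R_j$ is missing,

$$\Big|\int_{R_j}\operatorname{div}d\Big|\le2\beta\tau(N^2-N)+2\beta\tau\ell\le\beta N^2 .$$

For $z:=p^n-p^0$ this gives $\int_{R_j}\operatorname{div}z\le Mn\beta N^2$. Step 2 gives $\int_{H^+}\operatorname{div}z\le0$. By (3),

$$\mathcal D(p^0)-\mathcal D(p^n)\le\tau\int_Oh\operatorname{div}z=2\tau\int_{H^+\cup R_j}\operatorname{div}z-\tau\int_Ah\operatorname{div}z\le(Mn+1)N^2\beta .$$

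Together with (14) this proves the estimate. Letting $\beta\to0$ for fixed $n$ gives the last assertion. ∎

### 4.6 Proof of Theorem 4.5

In this proof, constants in counting estimates do not depend on $N$. Put $\tilde\alpha:=2\alpha-\alpha^2$ and $L:=\lceil C_1\log N\rceil$, with $C_1$ large.

A *chain* of length $m$ is a set of pixels of the plane with lower left corners $(j+\nu,\lfloor y+s\nu\rfloor)$, $0\le\nu<m$, where $j\in\mathbb Z$ and $y,s\in\mathbb R$. For a given first pixel and length $m\le L$, there are at most $CL^6$ chains with $|s|\le L$. Indeed, the chain is determined by the position of $(y,s)$ relative to $O(L^3)$ lines.

A segment that crosses the midlines of $m$ consecutive columns determines a chain. If the segment lies in $A$, all pixels of the chain are missing. If it lies in $\overline A$, then in each column either the chain's pixel or the one below it is missing. For one column the latter event has probability at most $\tilde\alpha$.

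*Segments are short.* Any $L$ consecutive columns of the plane represent at least $L/2$ different columns of $\Omega$. Hence the probability that $\overline A$ contains a segment with slope in $[-1,1]$ and horizontal extent $L$ is at most $CN^2L^6\tilde\alpha^{L/2}\to0$. The same holds with the coordinates exchanged. We may therefore assume that both extents of every segment in $\overline A$ are less than $L$.

*Assertions 2 and 3.* A compact interval in $[0,N]$ lies in some $\{\vartheta_\nu>0\}$ unless it contains one of the intervals $[c_\nu,c_\nu+r]$. Thus a compact connected set lies in some $\Omega_i$ unless it crosses a whole overlap in one of the two directions.

If (V1) fails, two sight lines through a common point $x$ together cross an overlap, say horizontally. All but at most one of the $r$ midlines in this overlap lie strictly between $x$ and an endpoint of one of the two lines. Approximating them by segments in $A$, we obtain two chains of missing pixels. These lie within distance $CL$ of $x$, occupy disjoint columns, and have total length at least $r-1$.

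There are at most $CNL^C$ such pairs of chains. The probability that one of them is entirely missing is at most $CNL^C\alpha^{r-1}$, which tends to zero under the hypothesis of assertion 2.

If (V2) fails, a single segment in $\overline A$ crosses an overlap. This has probability at most $CNL^C\tilde\alpha^{\,r}$, which tends to zero under the hypothesis of assertion 3. Since $\tilde\alpha>\alpha$, that hypothesis also gives (V1). Both assertions now follow from Theorem 4.2.

*Assertion 1.* Consider the rows in the middle half of the image. In each of them, independently, the $r$ pixels over $[c_1,c_1+r]$ are all missing with probability $\alpha^r\ge N^{-1+\varepsilon}$. With probability tending to one this happens in some row.

The maximal missing run containing these pixels is shorter than $L$, so it lies between two observed pixels. Each $\theta_i$ vanishes on $x_1=c_1$ or on $x_1=c_1+r$. Finally, with probability tending to one, every column has at least $2\lambda$ observed pixels in both its top and its bottom quarter. Theorem 4.4 applies. ∎

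## 5 Comparison

### 5.1 Estimates Based on Coercivity

The constant in [6, Theorem 4.2] is proportional to $\|b^{-1}\|_\infty=1/\beta$. As shown in [6, Section 5], the framework of [15] gives the same bound for the exact parallel method. The constants in [16] depend on the condition number of the fidelity term, which here is $(1+\beta)/\beta$.

Theorem 4.2 removes this dependence without changing the algorithms of [6]. In the situation of Theorem 4.4, on the other hand, a number of iterations of order $1/\beta$ is necessary for a fixed small accuracy. There the dependence on $\beta$ in [6] is optimal.

### 5.2 Abstract Subspace Correction

The functional $\beta\mathcal D$ is a small perturbation of $\frac12\int_{A\cap\Omega}(\operatorname{div}p)^2$. Parameter-independent rates for such nearly singular problems are known when the kernel of the leading part splits into local kernels [10, 11]. Those results concern unconstrained problems, whereas the obstruction in Theorem 4.4 comes from the active constraint $|p|\le\lambda$.

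A direct way to split both the kernel and $K$ is to use a partition of unity that is constant on each hole. This is impossible once a connected hole crosses an overlap, as happens for random masks above the percolation threshold. Proposition 4.11 needs constancy only near the straight pieces of one level line at a time. This is why a logarithmic overlap suffices for every $\alpha<1$.

The recent work [17] gives an exact variational formula for the contraction factor of successive methods, together with abstract conditions for sublinear convergence. Its applications are to other problems. Methods that couple subdomains through Lagrange multipliers, such as [9], can dispense with coercivity, but they are different iterations from those considered here.

## 6 Conclusion

For pixel masks, the methods of [6] converge uniformly in $\beta$ when the sight lines through each point fit into one subdomain. One straight gap across the overlap can destroy this property. For random masks the transition occurs at an overlap of $\log N/\log(1/\alpha)$ pixels.

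Several points remain open.

- The constant in Theorem 4.2 comes from compactness, so we have no explicit bound in terms of $N$ and $\lambda$.
- Between the overlaps in assertions 2 and 3 of Theorem 4.5, we prove uniform convergence without a rate.
- The lower bound uses a constructed starting value, and we do not prove it for $p^0=0$.
- Our results concern the continuous model, in which the convergence theory of [6] is set. Finite differences with one unknown per pixel do not resolve the regularity of level lines used here, and their threshold may be different.
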